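# Optimal Quantum Data Fitting for Non-sparse Matrices, and Fitting without the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Luo and Feng prepare the regularized least squares solution for an $N\times N$ Hermitian matrix $F$, stored in a binary tree, in time $O(\kappa^2\sqrt N\,\mathrm{polylog}(N)/(\epsilon\log\kappa))$. Here $\kappa$ is the condition number, $\epsilon$ is the precision, and the hyper-parameter $\gamma$ is log-uniform. We show that, for all inverse-polynomial precisions, the expected query complexity of this problem is
$$\Theta\Big(\min\Big\{N^2,\ \kappa\sqrt N\Big(1+\frac{\log(1/\epsilon)}{\log\kappa}\Big)\Big\}\Big).$$
For a fixed $\gamma$, with $K=\|F\|/\sqrt\gamma$, our algorithm makes $O(\sqrt N(\kappa+K\log(1/\epsilon)))$ queries, so the precision no longer multiplies the condition number. For $K\le\sqrt N$ we also remove $\kappa$ altogether. The same tree supports time $\tilde O(N^{3/2}K)$ for every matrix, singular or not, and one further table, built in nearly linear time, gives $\tilde O(NK^2)$. For constant $K$, both bounds are optimal up to logarithms.

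## I. Introduction

The quantum linear system algorithm of Harrow, Hassidim and Lloyd [1] led Wiebe, Braun and Lloyd [2] to the Quantum Data Fitting (QDF) problem, which asks for a quantum state proportional to the best fit parameter. Their algorithm is efficient for sparse matrices. Li, Wang, Luo and Feng [3] treated dense matrices stored in the tree of Kerenidis and Prakash [4], and included a regularization term of weight $\gamma$. Their main theorem gives time $O(\kappa^2\sqrt N\,\mathrm{polylog}(N)/(\epsilon\log\kappa))$, averaged over a log-uniform $\gamma\in[\|F\|^2/\kappa^2,\|F\|^2]$.

Later linear system solvers reduce this to $O(\kappa\sqrt N\log(1/\epsilon))$ queries. Although those solvers are optimal for linear systems, we show that the resulting bound is not optimal for regularized fitting. Put $K=\|F\|/\sqrt\gamma$. Our results are the following.

1. The cost of precision is governed by $K$ and is added to the cost of conditioning. An expected $O(\sqrt N(\kappa+K\log(1/\epsilon)))$ queries suffice.
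2. The dependence on $\kappa$ saturates. For $K\le\sqrt N$, time $\tilde O(N^{3/2}K)$ suffices whatever $\kappa$ is. This is a polynomial improvement once $\kappa$ polynomially exceeds $NK$.
3. For log-uniform $\gamma$ and inverse-polynomial $\epsilon$, the better of the first algorithm and reading the whole input is query-optimal up to a constant factor.

The algorithms are given in Theorem 4, and the lower bounds in Theorem 5 and Corollary 6.

*Related Works.* Block-encoding methods [5, 6] made the cost of dense linear systems nearly linear in $\kappa$ and polylogarithmic in $1/\epsilon$. Costa et al. [7] obtained $O(\kappa\log(1/\epsilon))$ block-encoding calls. Bravo-Prieto, Harrow and Kothari [8] obtained $\Theta(\kappa\sqrt d\log(1/\epsilon))$ queries for $d$-sparse matrices. Gao, Ji and Liu [9] and Low [10] made the number of preparations of the right-hand side independent of $\epsilon$.

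These solvers can be applied to an augmented system or to the normal equations. The best precision term that we can extract in this way is $\sqrt N\min\{\kappa,K^2\}\log(1/\epsilon)$, whose log-uniform average is still $\Theta(\kappa\sqrt N\log(1/\epsilon))$.

Chakraborty, Morolia and Peduri [11] state a bound for ridge regression which in our setting reads $\tilde O(\sqrt NK)$. A bound of this form needs a restriction on the target vector, such as constant overlap with the range of the augmented matrix. For the inputs of [3] that overlap can be of order $K/\kappa$, and Theorem 5 shows that the loss is unavoidable.

Joint lower bounds for linear systems are known for sparse-access oracles [8, 12–14], which do not provide the partial sums stored in a tree. For tree-type access, Chakrabarti, Herman, Kim and Ozgul [15] proved an $\Omega(\sqrt N)$ bound at constant $\kappa$, $K$ and $\epsilon$. We use their device of hiding the input in the signs of the entries.

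Our first algorithm calls accurate approximations less often than crude ones, as in multilevel Monte Carlo [16] and in transducer-based linear combinations of unitaries [17]. The added ingredient is an exact cancellation of the unknown gains of amplitude amplification. Our second algorithm uses Hamoudi's idea of finding the largest entries of a vector before preparing it many times [18]. Its faster variant uses the randomized Hadamard transform [19].

## II. Regularized Least Squares Fitting

For $\gamma>0$, the minimizer of $\|Fw-y\|^2+\gamma\|w\|^2$ is $(F^\dagger F+\gamma I)^{-1}F^\dagger y$. By Hermitian dilation we may take $F\in\mathbb C^{N\times N}$ Hermitian, so that
$$w^*=(F^2+\gamma I)^{-1}Fy .$$
We assume $Fy\ne0$. The task is to output a state within trace distance $\epsilon\le1/10$ of $|w^*\rangle=w^*/\|w^*\|$.

We write $\|F\|$ for the spectral norm and put $K=\|F\|/\sqrt\gamma$. The distribution of $\gamma$ in [3] makes $K$ log-uniform on $[1,\kappa]$. It is drawn before the computation starts. In Sections III and IV we rescale so that $\|F\|=1$.

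As in [3], $\|F\|$ is known, and $\hat F=F+\|F\|I$ and $y$ are stored in separate binary trees [4]. The leaves hold the entries, and the inner nodes hold sums of squared moduli. A *query* is either a coherent read of one node or one use of a standard state-preparation circuit of the trees, possibly controlled or inverted. Such a circuit performs rotations determined by the moduli and then applies the phases stored at the leaves.

*Cost* means the number of queries. As in [3], an algorithm may repeat until it succeeds, and we bound its expected cost. Our running times exceed our cost bounds by the usual factor, polylogarithmic in the parameters and polynomial in the word length. We do not count the compilation of circuits that are independent of $F$ and $y$.

## III. Quantum Subroutines

A circuit $V$ with designated flag qubits has the *flagged vector* $(\langle0|_{\rm flag}\otimes I)V|0\rangle$. This vector may include a work register, on which functions of $F$ act trivially.

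The tree gives a block-encoding of $\hat F/\|\hat F\|_{\rm F}$ at cost $O(1)$ [5], and $\|\hat F\|_{\rm F}\le2\sqrt N$. Subtracting the identity gives a block-encoding of $F/\alpha$ at cost $O(1)$, where $\alpha=3\sqrt N$.

**Theorem 1** (Singular value transformation [6]). *If a complex polynomial $P$ of degree $d$ satisfies $|P|\le1/4$ on $[-\alpha,\alpha]$, then $P(F)$ has a block-encoding of cost $O(d)$.*

**Theorem 2** (Linear systems [7]). *Suppose that $A/\beta$ is block-encoded and $\|A^{-1}\|\le1/\mu$. There is a circuit using this encoding and the preparation of $|y\rangle$ a total of $O((\beta/\mu)\log(1/\xi))$ times, whose flagged vector $\phi$ satisfies $\|\phi\|^2\ge1/2$ and $\|\phi-A^{-1}y\otimes\zeta\|\le\xi$ for some work vector $\zeta$.*

This is the algorithm of [7] with its measurements deferred. We use two further facts.

- The norm of a flagged vector can be estimated within $\delta$, with probability at least $3/4$, from $O(1/\delta)$ uses of its circuit [20].
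- The $s$ largest of $N$ numbers can be found with failure probability $\delta$ from $O(\sqrt{Ns}\log(1/\delta))$ evaluations [21].

## IV. Quantum Data Fitting Algorithm

Amplitude amplification normally pays for the full precision in every round. The following lemma pays for it only once.

**Lemma 3.** *Let $K\ge1$ and $f(x)=q(x)/(x^2+\gamma)$, where $q$ is a polynomial of degree at most two and $|f|\le1$ on $\mathbb R$. Let $V$ have cost $C$ and flagged vector $\phi$, and let $R\ge1$. There is a procedure of cost*
$$O\big(R(C+\alpha K)+\alpha K\log(1/\epsilon)\big)$$
*that either reports failure or outputs a state within $\epsilon$ of the normalization of $f(F)\phi$. If $\|f(F)\phi\|\ge1/R$, it succeeds with probability $\Omega(1)$.*

*Proof.* Put $a=\|f(F)\phi\|\le1$.

*Splitting into levels.* Let $D=\lceil2\alpha K\rceil$, let $T_{2D}$ be the Chebyshev polynomial, and define
$$e(x)=\frac{T_{2D}(x/\alpha)}{T_{2D}(i\sqrt\gamma/\alpha)} .$$
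The denominator has modulus $\cosh\big(2D\operatorname{arsinh}\frac1{\alpha K}\big)\ge8$, so $|e|\le1/8$ on $[-\alpha,\alpha]$. Since $e(\pm i\sqrt\gamma)=1$, the function $f\cdot(1-e)$ is a polynomial.

Fix an integer $0\le J\le\log_2R$, and let $L=J+\lceil\log_8(2/\epsilon)\rceil$. Define the polynomials
$$f_j=f\cdot(e^j-e^{j+1})\quad(0\le j<J),\qquad f_J=f\cdot(e^J-e^L).$$
Their sum is $f\cdot(1-e^L)$, and $|8^{j-1}f_j|\le|f|/4$ on $[-\alpha,\alpha]$. Following $V$ by Theorem 1 gives circuits $U_j$, on common registers, with flagged vectors
$$v_j=8^{j-1}f_j(F)\phi,\qquad \sin\theta_j:=\|v_j\|\le a/4 .$$
Their costs are $C_j=O(C+(j+1)\alpha K)$ for $j<J$, and $C_J=O(C+L\alpha K)$.

*Amplifying each level.* Let $G_j$ be the Grover iterate of $U_j$, and let $n_j=2^{J-j+1}-1$. The circuit $G_j^{(n_j-1)/2}U_j$ has flagged vector $n_js_jv_j$, where
$$s_j=\frac{\sin n_j\theta_j}{n_j\sin\theta_j}=\frac1{n_j}\sum_{|l|<n_j/2}\cos2l\theta_j .\tag{1}$$
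The gains $s_j$ are unknown and unequal, so the amplified levels cannot simply be added. However, $\cos2l\theta_j=\langle0|U_j^\dagger G_j^lU_j|0\rangle$. By (1), a linear combination of unitaries therefore gives a circuit $Z_j$ of cost $O(n_jC_j)$ with $\langle0|Z_j|0\rangle=s_j$ exactly.

*Equalizing the gains.* Let $\lambda_j=2^{J-1}8^{-j}/n_j\le4^{-j}/2$, so that $\sum_j\lambda_j<1$. Prepare an index register with amplitudes $\sqrt{\lambda_j}$, putting the remaining amplitude on a value that raises a flag. For each $k=0,\dots,J$, run the amplified $U_k$ on the main register if the index equals $k$, and otherwise run $Z_k$ on fresh flag qubits. Finally, undo the preparation of the index and regard it as a flag too.

Branch $j$ receives the factor $s_j$ from amplification and every other factor $s_k$ from $Z_k$. The flagged vector is therefore exactly
$$\Big(\prod_ks_k\Big)\sum_j\lambda_jn_jv_j=2^{J-4}\Big(\prod_ks_k\Big)\big(I-e(F)^L\big)f(F)\phi .\tag{2}$$
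We measure the flags and succeed if they are all zero. For every choice of $J$, the output is within $2\cdot8^{-L}\le\epsilon$ of the required state, up to a global sign. The cost is $O(\sum_jn_jC_j)$, which is the claimed bound.

*Choosing $J$.* Suppose $a\ge1/R$. The vector $(I-e(F))f(F)\phi/8$ is flagged at cost $O(C+\alpha K)$, and its norm lies in $[7a/64,9a/64]$. Estimate this norm within $1/(64R)$ and multiply by $8$. With probability at least $3/4$, this gives $\tilde a\in[3a/4,5a/4]$.

Take the largest admissible $J$ with $2^J\tilde a\le3/4$, or $J=0$ if there is none. Then $1/4\le2^Ja\le1$. As $\theta_j\le a/2$, we have $n_j\theta_j\le2^{-j}$, and (1) gives $s_j\ge1-4^{-j}/2$. Thus $\prod_js_j\ge1/3$, and the vector (2) has norm $\Omega(1)$. ∎

With this lemma we obtain the main result.

**Theorem 4.** *Let $F$ and $y$ be stored as in Section II, and let $K\ge1$. A state within $\epsilon$ of $|w^*\rangle$ can be prepared at the following expected costs.*

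*(a) If $F$ has condition number at most $\kappa$ and $K\le\kappa$, Algorithm 1 has cost*
$$O\big(\sqrt N\,(\kappa+K\log(1/\epsilon))\big).$$
*For log-uniform $\gamma$ and $\kappa\ge2$, this is $O\big(\kappa\sqrt N\,(1+\log(1/\epsilon)/\log\kappa)\big)$.*

*(b) If $K\le\sqrt N$, Algorithm 2 has cost $O(N^{3/2}K\log(1/\epsilon))$ for every $F$, including singular ones.*

*(c) If $K\le\sqrt N$, a randomized table of $O(N^2)$ entries, computed from $F$ alone in $O(N^2\log N)$ arithmetic operations, allows cost $O(NK^2\log^2(N/\epsilon))$ for every $F$. Here $y$ is independent of the randomness of the table, and the error includes that randomness.*

> **Algorithm 1: Data fitting with additive precision cost**
>
> 1. Set $\mu=\kappa\gamma$ and $R_0=\kappa/K$.
> 2. If $\mu\ge1$, let $V$ prepare $|y\rangle$, and let $f(x)=\sqrt\gamma\,x/(x^2+\gamma)$.
> 3. If $\mu<1$, let $V$ be the circuit of Theorem 2 for $A=F+i\mu I$ and $\xi=\epsilon/(12R_0)$, and let $f(x)=\sqrt\gamma\,x(x+i\mu)/(\mu(x^2+\gamma))$.
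> 4. Run Lemma 3 with $R=3R_0$ and precision $\epsilon/2$ until it succeeds.

> **Algorithm 2: Data fitting without the condition number**
>
> 1. Let $g=Fy$. Whenever an entry $g_i$ is needed, compute it exactly by reading row $i$ and $y$.
> 2. Find the $s=\lceil K^2\rceil$ entries of largest modulus, with failure probability $\epsilon/3$. Let $\tau$ be the least of their moduli. Put $v_i=|g_i|$ at these positions and $v_i=\tau$ elsewhere.
> 3. Let $V$ prepare $v/\|v\|$, compute $g_i$, give the flag amplitude $g_i/v_i$, and uncompute $g_i$. Use amplitude zero if $v_i=0$ or $|g_i|>v_i$.
> 4. Run Lemma 3 with $f(x)=\gamma/(x^2+\gamma)$, $R=3K\sqrt N$ and precision $\epsilon/3$ until it succeeds. After $O(\log(1/\epsilon))$ failed attempts, output an arbitrary state.

*Proof.* For each part we check correctness and then the cost.

(a) Put $t=Kx$. On the spectrum of $F$ we have $1/R_0\le|t|\le K$. We claim that
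$$|f|\le1\ \text{ on }\mathbb R,\qquad |f|\ge\frac1{2R_0}\ \text{ on the spectrum of }F.\tag{3}$$
If $\mu\ge1$, then $K\le R_0$ and $f=t/(1+t^2)$, which gives (3). If $\mu<1$, then
$$f=\frac{t\,(t/R_0+i)}{1+t^2}.$$
The upper bound follows from $R_0\ge1$. For the lower bound, use the imaginary part when $|t|\le1$ and the real part when $|t|\ge1$.

By (3), $\|f(F)\phi\|\ge1/(3R_0)$, so the expected number of attempts is constant. If $\mu\ge1$, the vector $f(F)\phi$ is proportional to $w^*$. If $\mu<1$, it is within $\xi$ of a vector $w^*\otimes\zeta'$, and hence within $6R_0\xi=\epsilon/2$ after normalization. The total error is at most $\epsilon$.

Lemma 3 costs $O(R_0C+\alpha\kappa+\alpha K\log(1/\epsilon))$. If $\mu\ge1$, then $C=O(1)$. If $\mu<1$, Theorem 2 and the identity $R_0/\mu=K$ give
$$R_0C=O\big(\alpha K\log(R_0/\epsilon)\big)=O\big(\alpha\kappa+\alpha K\log(1/\epsilon)\big),$$
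because $K\log R_0\le KR_0=\kappa$. For log-uniform $K$, use $\mathbb E K=(\kappa-1)/\ln\kappa$.

(b) Suppose Step 2 succeeds. Then $v_i\ge|g_i|$ for all $i$, so $\phi=g/\|v\|$ and $f(F)\phi$ is proportional to $w^*$. Since $\tau^2\le\|g\|^2/s$, we have $\|v\|^2\le2N\|g\|^2/s$. Also $f\ge1/(2K^2)$ on $[-1,1]$. Hence
$$\|f(F)\phi\|\ge\frac1{2K^2}\sqrt{\frac s{2N}}\ge\frac1R .$$
Step 2, the cap on the attempts and Lemma 3 each contribute error at most $\epsilon/3$.

One entry of $g$ costs $O(N)$, so Step 2 costs $O(N^{3/2}K\log(1/\epsilon))$. The known vector $v$ is prepared by an explicit circuit of $\tilde O(N)$ gates, so no writable quantum memory is needed. As $C=O(N)$ and $\alpha K=O(N)$, an attempt costs $O(N^{3/2}K+N\log(1/\epsilon))$. The expected number of attempts is $O(1+\epsilon\log(1/\epsilon))=O(1)$.

(c) Pad with zeros so that $N$ is a power of two. Let $W$ be the normalized Hadamard matrix times a diagonal matrix of random signs, and store $WF$. An entry of $g'=Wg$ then costs $O(N)$.

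Put $\Lambda=4\ln(24N/\epsilon)$. By Hoeffding's inequality, except with probability $\epsilon/6$, all entries satisfy $|g_i'|^2\le\Lambda\|g\|^2/N$. In that case at least $N/(2\Lambda)$ entries satisfy $|g'_i|^2\ge\|g\|^2/(2N)$. A sample of $\lceil\Lambda^2\rceil$ uniformly random entries contains one of these, except with probability $\epsilon/6$.

Let $\tau$ be the largest sampled modulus, and put $v_i=\tau\sqrt{2\Lambda}$ for all $i$. Then $v_i\ge|g_i'|$ and $\|v\|\le\sqrt2\,\Lambda\|g\|$. Step 3 applied to $g'$, followed by $W^\dagger$, has flagged vector $g/\|v\|$. Step 4 now works with $R=3K^2\Lambda$. The total cost is $O(N\Lambda^2+NK^2\Lambda)$. ∎

The Hermitian dilation of a non-square matrix is singular. Parts (b) and (c) therefore also cover rectangular fitting problems, with no assumption on the rank or the residual.

## V. Lower Bounds

**Theorem 5.** *Let $N$ be sufficiently large, $\kappa\ge360$, $1\le K\le\kappa$ and $\epsilon\le1/10$. Every algorithm for the problem of Section II has, on some real input with condition number $\kappa$, expected cost*

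*(a) $\Omega\big(\min\{\kappa\sqrt N,\ N^{3/2}+NK^2,\ N^2\}\big)$;*

*(b) $\Omega\big(K\sqrt N\min\{\log(1/\epsilon),\log N\}\big)$, provided that $K\le N^{0.49}$.*

Both parts use the same construction. For a real square matrix $A$ with $\|A\|\le2$, and for $3/\kappa\le\sigma\le1$, let
$$F=\begin{pmatrix}\sigma I&A^{\top}\\A&-\sigma I\end{pmatrix}\oplus\operatorname{diag}(\sigma,3/\kappa,3,\dots,3).$$
The square of the first summand is $(\sigma^2I+A^\top A)\oplus(\sigma^2I+AA^\top)$. Hence $\|F\|=3$, the condition number is $\kappa$, and $\gamma=9/K^2$. Put $\nu=\sigma^2+\gamma$. For $y=(z,0,c,0,\dots,0)$,
$$w^*=(\sigma x,\ Ax,\ c\sigma/\nu,\ 0,\dots,0),\qquad x=(A^\top A+\nu I)^{-1}z .\tag{4}$$

Only the signs of entries of $A$ will be unknown. A query to the tree of $F+3I$ can thus be simulated with $O(1)$ sign queries. This simulation is defined for all sign patterns, including those that violate the norm bound.

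We need one concentration estimate. Let $b$ be uniform among sign strings with prescribed sums on disjoint blocks. Then, for every real vector $a$ and every $\lambda>0$,
$$\Pr[\langle a,b-\mathbb Eb\rangle\ge\lambda]\le e^{-\lambda^2/(4\|a\|^2)} .\tag{5}$$
Indeed, the coordinates of $b$ are negatively associated [22]. Hoeffding's bound on the moment generating function therefore applies to the positive and negative parts of $a$ separately, and the Cauchy–Schwarz inequality combines the two.

### Proof of part (a)

*The sign problem.* Let $n=\Theta(N)$ be a power of two with $4n+3\le N$. Divide the rows of $S\in\{\pm1\}^{n\times n}$ into groups of size $s$. We use two promise problems.

- **Family I:** $s=1$ and $1\le t\le n/2$. In a no-instance, all row sums are zero. A yes-instance results from flipping $t$ minus signs in one row.
- **Family II:** $s\in[2,n]$ is a power of two and $t=2$. In a no-instance, half the rows of each group have sum $2$ and half have sum $-2$. A yes-instance results from flipping two minus signs in one row of sum $-2$.

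Relate two instances when they differ by such a flip. For a no-instance, any fixed position is changed in at most a fraction $\frac2n\cdot\frac{2t}n$ of its neighbors. For a yes-instance the fraction is at most $\frac2s\cdot\frac{2t}n$. The relation is biregular, so Ambainis's adversary bound [23], the inverse geometric mean of these fractions, gives
$$\Omega(n\sqrt{ns}/t)=\Omega(\sqrt n/\sigma)\quad\text{queries},\qquad\text{where }\sigma:=\frac t{60n\sqrt s}.\tag{6}$$

*The reduction.* Permute each row independently at random. Applying (5) on two $1/4$-nets of size $9^n$ shows that $\|S-\mathbb ES\|\le10\sqrt n$, except with probability $9^{2n}e^{-25n/4}=o(1)$. Also $\|\mathbb ES\|\le\sqrt n$. Thus $B=S/(12\sqrt n)$ is a contraction with probability $1-o(1)$.

Let $u$ be the uniform unit vector, and let $E$ project onto the vectors that are constant on each group. In (4) take
$$A=\begin{pmatrix}B&I-E\\I-uu^\top&0\end{pmatrix},\qquad z=(u,0),\qquad c=0 .$$
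Write $g=Bu$, whose entries are the row sums divided by $12n$. We use Family II only when
$$1/\sigma\le K^2\sqrt n/18,\tag{7}$$
which implies $\nu\le\sigma\sqrt n$.

*No-instances.* Here $Eg=0$. Moreover $\|g\|\le\sigma/(6\nu)$, since $g=0$ in Family I and $\|g\|=1/(6\sqrt n)$ in Family II. The vector $k=(u,-g)$ lies in $\ker A$. Hence $\langle k,x\rangle=1/\nu$, and $\|x\|\ge1/(\sqrt2\,\nu)$.

Modulo $\ker A$, every vector has the form $(a,b)$ with $a\perp u$ and $Eb=0$. Its image $(Ba+b,a)$ has at least half its norm, so the nonzero singular values of $A$ are at least $1/2$. Since $z-k=(0,g)$, we get
$$\|Ax\|\le2\|g\|\le\sigma\|x\|/2 .$$

*Yes-instances.* Here $\xi:=\|Eg\|=10\sigma\le1$. The vectors $(0,b)$ with $Eb=b$ lie in $\ker A$ and are orthogonal to $z$. Therefore $x=(a,b)$ with $Eb=0$.

Write $a=\lambda u+a_\perp$ with $a_\perp\perp u$, and let $\omega=\|Ax\|$. Then $\|a_\perp\|\le\omega$ and $\|EBa\|\le\omega$, so $|\lambda|\xi\le2\omega$. It follows that $\|a\|\le3\omega/\xi$ and $\|b\|\le\omega+\|a\|\le4\omega/\xi$. Hence
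$$\|Ax\|\ge\xi\|x\|/5=2\sigma\|x\| .$$

*Conclusion.* The second block of (4) has probability at most $1/5$ in a no-instance and at least $4/5$ in a yes-instance. An algorithm of expected cost $T$, stopped after $100T$ queries, thus solves the sign problem with bounded error.

In Family I, $1/\sigma$ covers $[120,60n]$ within a factor of two. Family II continues this range up to $30n^{3/2}$, subject to (7). Taking the largest admissible $1/\sigma\le\kappa/3$ in (6) proves (a). The same inputs work for every larger $K$. ∎

### Proof of part (b)

An algorithm that may report failure can use its success probability to cancel a pole of the solution. We prevent this by placing many independent poles in one instance.

Fix $1\le K_0\le\min\{\kappa,N^{0.49}\}$. We construct one input distribution that is hard for all $K\in[\max\{1,K_0/2\},K_0]$. Put $\sigma=\min\{1,3/K_0\}$, so that $\sigma^2\le\nu\le10\sigma^2$.

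Let $M$ be the largest power of two not exceeding $\min\{\epsilon^{-1/2},N^{0.005}\}$, and let $j=\lfloor(\log_2M)/20\rfloor$. We may assume that $M$ exceeds a large constant, since otherwise (a) suffices.

*The instances.* Let $G=\mathbb Z_2^{\log_2M}\times\mathrm{SL}_2(p)$, with $m=|\mathrm{SL}_2(p)|$ and $n=Mm$. By Bertrand's postulate, we can choose an odd prime $p$ with $n=\Theta(N)$ and $2n+3\le N$. For $b\in\{\pm1\}^G$, define
$$A_{g,g'}=\frac{b_{gg'^{-1}}}{16\sqrt n}.$$

Let $h=\lfloor8\sigma\sqrt n/(Mj)\rfloor\ge1$. For each of the $M$ characters $\chi$ of the first factor, draw $\ell_\chi$ independently and uniformly from $\{0,h,\dots,jh\}$. Then draw $b$ uniformly subject to having sum $2\sum_\chi\ell_\chi\chi(v)$ on each coset $\{v\}\times\mathrm{SL}_2(p)$.

The unit vector $u_\chi=\chi/\sqrt n$ is an eigenvector of both $A$ and $A^\top$, with eigenvalue
$$x_\chi=\frac{M\ell_\chi}{8\sqrt n}\in\{0,\eta,\dots,j\eta\},\qquad \eta=\frac{Mh}{8\sqrt n}\in\Big[\frac\sigma{2j},\frac\sigma j\Big].$$

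Every other irreducible representation $\pi$ of $G$ has dimension $D\ge(p-1)/2$. For unit vectors $a,a'$, the coefficients $\langle a,\pi(g)a'\rangle$ sum to zero on each coset. By Schur orthogonality, their squared moduli sum to $n/D$. Applying (5) to the real parts, on two $1/4$-nets, gives
$$\Pr\Big[\Big\|\sum_gb_g\pi(g)\Big\|>16\sqrt n\Big]\le9^{4D}e^{-16D}\le e^{-7D}.$$
(Gaussian versions of this estimate appear in [24].) Thus, for every choice of the $\ell_\chi$, we have $\|A\|\le1$ except with probability $ne^{-3(p-1)}=N^{-\omega(1)}$. Call such inputs valid.

Take $z=\sum_\chi u_\chi$ and $c=\sqrt M$ in (4), and let $|o\rangle$ be the coordinate that holds $c$. The first two blocks of $w^*$ have components $\sigma/(x_\chi^2+\nu)$ and $x_\chi/(x_\chi^2+\nu)$ along $u_\chi$. The squares of these two numbers sum to at most $1/\nu$, so $|\langle o|w^*\rangle|^2\ge1/11$.

Let $\langle a_\chi|$ extract the second component plus $i\sqrt\nu/\sigma$ times the first. Then $\|a_\chi\|\le4$, and
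$$\sqrt M\,\langle a_\chi|w^*\rangle=\varphi(x_\chi)\langle o|w^*\rangle,\qquad\varphi(x)=\frac{\nu}{\sigma(x-i\sqrt\nu)} .\tag{8}$$
Note that $|\varphi|\le4$ on $\mathbb R$.

*A polynomial that approximates $\varphi$.* Let $T$ be the expected cost over the valid inputs of this distribution. Stop the algorithm after $2T$ queries, and let $\rho(b)$ be the unnormalized output of the runs that have finished. Its entries are polynomials in $b$ of degree $O(T)$ [25]. Put
$$P(b)=\langle o|\rho|o\rangle\in[0,1],\qquad Q_\chi(b)=\sqrt M\,\langle a_\chi|\rho|o\rangle .$$

On valid inputs, $\rho$ has weight at most $\epsilon\le M^{-2}$ orthogonal to $|w^*\rangle$. Hence $P\ge(\operatorname{tr}\rho-\epsilon)/22-\epsilon$, and Markov's inequality gives $\bar P:=\mathbb EP\ge1/50$. By (8) and Cauchy–Schwarz, valid inputs also satisfy
$$Q_\chi=\varphi(x_\chi)P+O(M^{-1/2}).$$

The variables $\mathbb E[P\mid\ell_\chi]-\bar P$ are projections of $P$ onto mutually orthogonal subspaces, so their variances sum to at most $1$. Fix a character $\chi$ for which the variance is at most $1/M$, and put $\Phi(\ell)=\mathbb E[Q_\chi\mid\ell_\chi=\ell]$. Then
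$$\Phi(kh)=\bar P\,\varphi(k\eta)+O\big(\sqrt{j/M}\big),\qquad k=0,\dots,j.\tag{9}$$

The coset sums remain feasible when $\ell_\chi$ is any integer with $|\ell_\chi|\le m/4$, so the definition of $\Phi$ extends to these values. On all of them $|\Phi|\le4\sqrt M$. By symmetrization within each coset, $\Phi$ is a polynomial of degree at most $d=O(T+j)$. We take $d\ge4j$.

*Comparing finite differences.* Let $\Delta^j$ denote the $j$th forward difference in $k$, taken at $k=0$. For the simple pole $\varphi$,
$$|\Delta^j\varphi(k\eta)|=\frac\nu\sigma\cdot\frac{j!\,\eta^j}{\prod_{k=0}^j|k\eta-i\sqrt\nu|}\ge\frac14\,22^{-j}.$$
Since $44^j\le M^{0.28}$, equation (9) gives
$$|\Delta^j\Phi(kh)|\ge22^{-j}/400 .\tag{10}$$

We claim that $d=\Omega(m/h)$. This is clear if $d>m/4$, so assume otherwise. Rakhmanov's theorem [26] implies that a polynomial of degree at most $r'$, bounded by $1$ on the integers of $[-r',r']$, is bounded by an absolute constant on $[-r'/2,r'/2]$. Hence $|\Phi|=O(\sqrt M)$ on $[-r,r]$, where $r=m/8$.

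Bernstein's ellipse inequality now gives $|\Phi(\zeta)|\le O(\sqrt M)\,e^{2d|\operatorname{Im}\zeta|/r}$ for complex $|\zeta|\le r/2$. Apply Cauchy's estimate on circles of radius $jr/d\le r/4$ centered in $[0,jh]\subset[0,r/4]$. This yields
$$|\Delta^j\Phi(kh)|\le h^j\max_{[0,jh]}|\Phi^{(j)}|\le O(\sqrt M)\,(e^2dh/r)^j .$$
As $\sqrt M\le2^{10(j+1)}$, comparison with (10) proves the claim.

Finally, $m/h\ge j\sqrt n/(8\sigma)$. Therefore $T=\Omega(jK_0\sqrt N)$, which proves (b). ∎

**Corollary 6.** *Fix $c>0$. Let $N$ be sufficiently large, $\kappa\ge360$ and $N^{-c}\le\epsilon\le1/10$. For log-uniform $\gamma$, the optimal expected cost on a worst-case input is*
$$\Theta\Big(\min\Big\{N^2,\ \kappa\sqrt N\Big(1+\frac{\log(1/\epsilon)}{\log\kappa}\Big)\Big\}\Big).$$

*Proof.* For the upper bound, use Theorem 4(a) or read the entire input.

For the lower bound, $K\ge\sqrt\kappa$ holds with probability $1/2$, so conditioning on this event at most doubles the cost. The inputs constructed in part (a) for $K=\sqrt\kappa$ work throughout this event. They give $\Omega(\min\{\kappa\sqrt N,N^2\})$.

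This suffices unless $\kappa\le N^{0.49}$ and $\epsilon$ is below a small constant. In that case use the distribution of part (b) with $K_0=\kappa$. The event $K\in[\kappa/2,\kappa]$ has probability $1/\log_2\kappa$, and so it contributes $\Omega(\kappa\sqrt N\log(1/\epsilon)/\log\kappa)$. ∎

## VI. Further Discussions and Conclusions

Corollary 6 determines the query complexity of the problem in [3] at every inverse-polynomial precision. At such precisions, Theorem 4(a) is also optimal for each fixed $\gamma$ when $360\le\kappa\le N$ and $K\le N^{0.49}$. For constant $K$, Theorems 4 and 5 give $\tilde\Theta(\sqrt N\min\{\kappa,N\})$ for all $\kappa\ge360$.

For constant $K$, Theorem 4(c) is optimal up to logarithms however $F$ is stored. To see this, take the known matrix $F=uu^\top+(\gamma/N)(I-uu^\top)$, where $u$ is the uniform unit vector, and let $y$ be a sign vector with sum $0$ or $2$. Then $|\langle u|w^*\rangle|^2$ is zero in the first case and at least $1/2$ in the second. Distinguishing the two takes $\Omega(N)$ queries to the tree of $y$ [23].

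Li et al. asked whether dense data fitting can be done in time logarithmic in $N$. For their data structure it cannot, as [15] showed at constant parameters and Theorem 5 now quantifies. The restriction to this data structure matters. Unitary synthesis [27, 28] applies any unitary with polylogarithmically many queries to an oracle tailored to it, although those constructions use tables of superpolynomial size when written out.

Two gaps remain. For unbounded $\kappa$ and $1\ll K\ll\sqrt N$, the cost with the original tree lies between $\Omega(N^{3/2}+NK^2)$ and $\tilde O(N^{3/2}K)$. Also, our lower bound on the precision term stops growing once $\epsilon$ is smaller than every inverse polynomial in $N$.
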